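# COLLAPSE COMES BEFORE DAMAGE: THE LONG-RUN SPECTRUM OF FEDERATED AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single parameter average can raise or lower the von Neumann entropy (VNE) of a representation. We prove that repeated averaging along a training trajectory has a definite direction. Consider FedAvg with a small step size $\eta$ and $U\ge2$ local steps, on a network with a wide linear feature layer, a possibly nonlinear backbone, and smooth client losses. After training reaches a nondegenerate minimum, the singular values of the feature layer grow exponentially. Their exact rates are the eigenvalues of a covariance matrix of client gradients. If its top eigenvalue is simple, class-conditional VNE falls to a power of $\eta$, however weak the heterogeneity, while centralized training retains positive entropy. The collapse is initially harmless. Under an explicit non-cancellation condition, however, the excess loss rises from order $\eta^2$ to a constant independent of $\eta$. This happens after order $\eta^{-2}\log(1/\eta)$ rounds, and we identify the leading constant. For two Gaussian classes with any nontrivial label skew, FedAvg approaches Bayes accuracy, collapses, and then loses a fixed amount of accuracy. Pinning the feature layer at a bounded scale prevents the loss, whereas pinning only its trace-normalized spectrum does not.

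## 1 INTRODUCTION

Averaging amplifies the directions on which clients disagree. At a minimum of the pooled loss, client gradients cancel. Each client nevertheless first moves its head along its own gradient, and then moves its encoder through the displaced head. The second movement is quadratic in the client gradient, so it survives averaging. Round after round, it multiplies the encoder by nearly the same positive definite matrix.

This bears on a basic question about federated representations. Shi et al. (2023) observed that heterogeneous data cause dimensional collapse of the global model, and supported the observation by analyzing one client's gradient flow. Anonymous (2027) asked what aggregation itself does to the class-conditional spectrum. That paper shows that one average can move VNE either way, and bounds the change within one round. It leaves open the direction along actual trajectories, the behavior over many rounds, and the conditions under which spectral control helps prediction.

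We address these questions in that paper's three stages.

- *Direction:* we determine the growth exponent of every singular value of the aggregated feature layer, and hence the exact exponent of entropy collapse (Theorem 2 and Corollary 3). A version for rectified features is Proposition 4.
- *Magnitude:* we determine the excess loss up to constant factors. Reducing the step size postpones the damage but does not remove it (Theorem 5).
- *Control:* two server rules can impose the same density matrices while one has vanishing bias and the other has constant bias (Proposition 6).

To our knowledge, this is the first proof for general losses that heterogeneity collapses the global FedAvg representation. No balanced, small, aligned, or isotropic initialization is required.

**Scope.** We analyze discrete FedAvg with full participation, exact local gradients, a constant step, and no weight decay on the last two layers. The minimum must be nondegenerate apart from the symmetry of those layers. Constants may depend on the dimensions, data, initialization, and $U$. We follow the trajectory until the damage reaches constant order and make no claim about later rounds.

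## 2 CLASS-CONDITIONAL SPECTRA ALONG A TRAJECTORY

The representation is $z=A\phi_\psi(x)\in\mathbb R^m$, where $\phi_\psi(x)\in\mathbb R^d$ is a backbone and $d\ge2$. The output is $Vz\in\mathbb R^r$. With $\theta=(A,V,\psi)$, client $k$ has loss
$$L_k(\theta)=\ell_k(u),\qquad u=(W,\psi),\qquad W=VA,$$
where $\ell_k$ is any $C^3$ function. Fix weights $w_k>0$ summing to one, and put $L=\sum_kw_kL_k$ and $\ell=\sum_kw_k\ell_k$. In each round of FedAvg (McMahan et al., 2017), every client takes $U\ge2$ gradient steps of size $\eta$ from $\theta^t$. The weighted average of the endpoints is $\theta^{t+1}$. Unmarked norms are Euclidean or Frobenius.

For each client–class pair $a$, let $\Sigma_a(\psi)$ be the centered covariance of the backbone features, assumed continuous in $\psi$. The diagnostic of Anonymous (2027) is
$$\rho_a=\frac{A\Sigma_aA^\top}{\operatorname{Tr}(A\Sigma_aA^\top)},\qquad S_{\rm diag}(\theta)=-\sum_a\omega_a\operatorname{Tr}(\rho_a\log\rho_a),$$
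with fixed probability weights $\omega_a$.

**Assumption 1 (Centralized training succeeds).** *The initial matrix $[A_0,V_0^\top]$ has rank $d+r$. The gradient flow of $L$ from $\theta^0$ converges to a point $\theta^*$, and $H=\nabla^2\ell(u^*)\succ0$ at $u^*=u(\theta^*)$.*

The rank condition holds almost surely under Gaussian initialization when $m\ge d+r$. For a frozen backbone, it is often the only condition to check.

**Proposition 1 (Frozen backbones).** *If $\psi$ is absent, $\nabla^2\ell\succ0$ everywhere, and $\ell$ has a minimizer, then the rank condition implies Assumption 1.*

This covers least squares and cross-entropy whenever the backbone features span $\mathbb R^d$ and a minimizer exists. For softmax we take $\mathbb R^r$ to be the sum-zero logits, since the remaining component neither moves nor affects training.

Write $g_k=\nabla\ell_k(u^*)$, $G_k=\nabla_W\ell_k(u^*)$, and $H_k=\nabla^2\ell_k(u^*)$. Define the *disagreement matrices*
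$$Q=\sum_kw_kG_k^\top G_k,\qquad Q'=\sum_kw_kG_kG_k^\top,\qquad\Omega=\operatorname{diag}(Q,Q').$$
Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q$, and let $q_*=\|\Omega\|_{\rm op}$.

**Assumption 2 (Heterogeneity).** *Some $G_k$ is nonzero, so that $q_*>0$.*

For a small constant $\varepsilon\in(0,1)$, set
$$h=\tfrac12\eta^2U(U-1),\qquad s_t=ht,\qquad\varepsilon_t=\eta e^{2q_*s_t},\qquad T=\left\lfloor\frac{\log(\varepsilon/\eta)}{q_*\eta^2U(U-1)}\right\rfloor.\tag{1}$$
Thus $T$ is the last round with $\varepsilon_t\le\varepsilon$. We call the rounds $1/h\le t\le T$ the *window*. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $\eta$ or $t$.

## 3 DIRECTION: REPEATED AVERAGING COLLAPSES THE SPECTRUM

**Theorem 2 (Spectral growth law).** *Under Assumptions 1–2, fix a sufficiently small $\varepsilon$. For all sufficiently small $\eta$, every round in the window, and every $j\le d$,*
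$$\log\sigma_j(A_t)=q_js_t+O(\log(2+s_t)).\tag{2}$$

No singular value decays exponentially. The spectrum concentrates because some directions outgrow the others.

**Corollary 3 (Entropy collapse).** *In the setting of Theorem 2, suppose every $\Sigma_a(\psi^*)\succ0$. Throughout the window,*
$$\log\lambda_j(\rho_a(\theta^t))=-2(q_1-q_j)s_t+O(\log(2+s_t)),\qquad j\le d.\tag{3}$$
*If $q_1$ has multiplicity $d_1$, then $S_{\rm diag}(\theta^T)\le\log d_1+o(1)$ as $\eta\to0$. If $q_1>q_2$, then*
$$\log S_{\rm diag}(\theta^t)=-2(q_1-q_2)s_t+O(\log(2+s_t)),\qquad S_{\rm diag}(\theta^T)=\eta^{(q_1-q_2)/q_*+o(1)}.\tag{4}$$
*The upper bounds in (4) also hold for singular $\Sigma_a(\psi^*)$, provided none annihilates the top eigenvector of $Q$.*

Centralized gradient descent behaves differently. By Lemma 8, it eventually stays within $o(1)$ of $\theta^*$ forever. When the $\Sigma_a(\psi^*)$ are positive definite, its entropy therefore stays near $S_{\rm diag}(\theta^*)>0$.

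**Proof roadmap.** One round multiplies $X=[A,V^\top]$ by approximately $e^{h\Omega}$ and adds a correction that keeps $VA$ near its optimum. The two effects have the same order, so the correction could conceivably cancel a growing mode. We exclude this in three steps. An energy inequality bounds the correction as measured in predictor space. A log-determinant barrier then keeps $X$ away from rank deficiency, which makes the accumulated correction polynomial in $s_t$. Finally, the correction acts through a traceless matrix and cannot change the leading growth of volume. No mode can grow too fast and the volume grows at the full rate, so every mode attains its rate.

**Label skew sets the clock.** Suppose clients differ only in their proportions $p_{ky}$ of $J$ classes. Let $\Gamma_y$ be the $W$-gradient of the class-$y$ loss at $u^*$, so $G_k=\sum_yp_{ky}\Gamma_y$. If the proportions have the mean and covariance of a symmetric Dirichlet$(\alpha)$ law, then $\sum_y\Gamma_y=0$ and
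$$Q=\frac1{J(1+J\alpha)}\sum_y\Gamma_y^\top\Gamma_y,$$
with the same prefactor in $Q'$. The concentration $\alpha$ rescales time by $1+J\alpha$ and leaves the final exponent in (4) unchanged.

**Rectified features.** Collapse does not require a linear feature layer. Let $z=[A\phi_\psi(x)]_+$, with any width $m$, and compute $S_{\rm diag}$ from these features. Write $A_j$ for the rows of $A$ and $V_j$ for the columns of $V$. The losses now depend on $u=\big((A_j/\|A_j\|,\|A_j\|V_j)_j,\psi\big)$.

**Proposition 4 (One rectified unit dominates).** *Suppose the gradient flow converges to $\theta^*$, with all $A_j^*,V_j^*\ne0$ and a positive definite Hessian in $u$. Suppose the losses are $C^3$ on a neighborhood of the closure of its trajectory. Put*
$$\alpha_j=\sum_kw_k\|\nabla_{V_j}L_k(\theta^*)\|^2,\qquad\beta_j=\sum_kw_k\|\nabla_{A_j}L_k(\theta^*)\|^2.$$
*Let $r_j$ equal $\alpha_j/\|A_j^*\|^2$, $0$, or $-\beta_j/\|V_j^*\|^2$ according as $\alpha_j-\beta_j$ is positive, zero, or negative. Then, at $t=\lfloor s/h\rfloor$,*
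$$\lim_{s\to\infty}\lim_{\eta\to0}s^{-1}\log\|A_{j,t}\|=r_j.$$
*If one unit has strictly the largest $r_j$, and has positive variance at $\theta^*$ in every pair $a$, then $S_{\rm diag}(\theta^t)\to0$ in the same iterated limit.*

## 4 MAGNITUDE: WHEN COLLAPSE REACHES THE PREDICTOR

We return to the linear feature layer. Its growth initially changes only the factorization of $W$. Larger factors, however, make each local step move $W$ farther. The quantity $\varepsilon_t$ measures this effective step size. The resulting bias is governed by
$$b(M,N)=\sum_kw_kH_k\,(G_kM+NG_k,\;0),$$
where $0$ is the $\psi$-component. Call $(M,N)$ *leading* if $M,N\succeq0$, $QM=q_*M$, and $Q'N=q_*N$.

**Assumption 3 (No cancellation).** *$b(M,N)\ne0$ for every nonzero leading pair.*

When the top eigenvalue of $\Omega$ is simple, this asks that one explicit vector be nonzero. It fails if all clients have the same Hessian. Section 6 verifies it in a label-skew model.

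**Theorem 5 (Delayed damage).** *Under Assumptions 1–2, fix a sufficiently small $\varepsilon$. For all sufficiently small $\eta$, throughout the window,*
$$0\le L(\theta^t)-L(\theta^*)\le C\eta^2e^{4q_*s_t}.\tag{5}$$
*If Assumption 3 also holds, there is a constant $\bar s$ such that*
$$L(\theta^t)-L(\theta^*)\asymp\eta^2e^{4q_*s_t}\qquad\text{for }\bar s/h\le t\le T.\tag{6}$$
*In particular, $\liminf_{\eta\to0}\,[L(\theta^T)-L(\theta^*)]>0$.*

**Interpretation.** Under the hypotheses of (4) and (6), at round $\lfloor\vartheta T\rfloor$ with $0<\vartheta\le1$,
$$S_{\rm diag}=\eta^{\vartheta(q_1-q_2)/q_*+o(1)},\qquad L-L(\theta^*)\asymp\eta^{2(1-\vartheta)}.$$
At every fixed fraction $\vartheta<1$ of the window, the representation has collapsed and the predictor is still asymptotically as good as the centralized one. The damage becomes visible only at the end. Entropy and prediction can therefore look unrelated for almost the whole run, although one mechanism drives both.

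For strongly convex losses, the stationary excess loss of noiseless FedAvg is $O(\eta^2)$ (Mangold et al., 2025). Theorem 5 shows that writing the same predictor as $W=VA$ can destroy this guarantee at every small step size.

## 5 CONTROL: FIXING THE SCALE

Fix any $A^\circ$ of full column rank and a scale $\lambda>0$. Before each broadcast, let the server replace
$$(A,V)\quad\text{by}\quad\big(\lambda A^\circ,\;VA\,(\lambda A^\circ)^{\dagger}\big),\tag{7}$$
where $\dagger$ denotes the pseudoinverse. This preserves the predictor and needs no extra communication. At a given $\psi$, the resulting density matrices do not depend on $\lambda$.

**Proposition 6 (Same density matrices, different bias).** *Let $\nabla\ell(u^*)=0$ and $H\succ0$.*

1. *If $\lambda=1$ and $u_0$ lies in a sufficiently small fixed neighborhood of $u^*$, then $\limsup_t\|u_t-u^*\|\le C\eta$ for all small $\eta$.*
2. *Suppose $b(A^{\circ\top}A^\circ,0)\ne0$, and take $\lambda=\sqrt{\varepsilon/\eta}$ with $\varepsilon$ a small constant. Then, for all small $\eta$ and every initialization, $\limsup_t\|u_t-u^*\|\ge c\varepsilon$.*

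Thus any full-rank feature layer, from nearly collapsed to isotropic, can be maintained indefinitely at excess loss $O(\eta^2)$. The intervention helps because it bounds the scale, which is the information that trace normalization discards.

## 6 A LABEL-SKEW EXAMPLE

Let $\mu,\nu\in\mathbb R^2$ be linearly independent and not orthogonal. Given $y\in\{\pm1\}$, let
$$x=\xi\mu+\zeta\nu,\qquad\xi\sim\mathcal N(y,1),\quad\zeta\sim\mathcal N(1,1)\quad\text{independent}.$$
Client $k$ sees $y=1$ with probability $p_k$. Assume $\sum_kw_kp_k=\frac12$ and that some $p_k\ne\frac12$. Train the score $VAx$ with logistic loss and width $m\ge3$.

**Proposition 7 (Learning, collapse, and loss of accuracy).** *Take any initialization with $\operatorname{rank}[A_0,V_0^\top]=3$, and fix a sufficiently small $\varepsilon$. For each $\vartheta\in(0,1)$, as $\eta\to0$, the model at round $\lfloor\vartheta T\rfloor$ has VNE tending to zero and accuracy tending to Bayes accuracy. At round $T$, its accuracy is below Bayes accuracy by at least a positive constant independent of $\eta$.*

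## 7 RELATED WORK

**Federated spectra.** Shi et al. (2023) derive singular-value dynamics for local training of linear networks and connect them to the global model empirically. Ma & Obuchi (2026) identify the limiting head Gram matrix in an unconstrained feature model with private features and exact local minimization. Wu et al. (2026) study collapse caused by unequal adapter ranks. Our clients share one architecture and take finitely many gradient steps.

**Representation learning through local updates.** The closest precedent for collapse through growth is Saunshi et al. (2020). They show that Reptile amplifies one direction for two opposite isotropic regression tasks, starting from a scaled identity and a zero head. Collins et al. (2022) prove subspace recovery by FedAvg in isotropic multi-task regression, from an encoder already at scale $\eta^{-1/2}$. Yüksel et al. (2024) treat first-order ANIL with overparameterization. Theorem 2 allows general losses and gives every exponent, starting from order-one weights.

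**Implicit regularization and bias.** The second-order expansion of a round is known (Nichol et al., 2018). Lim et al. (2025) interpret it as a reward for gradient dispersion, and Khandelwal et al. (2026) observe progressive sharpening in federated training. Limit theorems for drift along minimizers cover $O(\eta^{-2})$ steps (Li et al., 2022; Gu et al., 2023). Proposition 4 is of that kind. Theorems 2 and 5 need a longer horizon, over which the parameters leave every fixed compact set. The vector $b$ is a preconditioned form of the familiar client-drift bias (Charles & Konečný, 2021; Mangold et al., 2025). We also use conservation of layer imbalance (Du et al., 2018) and its role in convergence (Min et al., 2021).

## 8 DISCUSSION AND CONCLUSION

In the setting studied here, client disagreement determines which features grow, how quickly entropy falls, and when prediction deteriorates. Falling entropy gives advance warning, but the damage comes from growing scale.

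Minibatch noise, momentum, normalization layers, and degenerate backbones lie outside the analysis. The results therefore do not give quantitative predictions for the ResNet experiments of Anonymous (2027). Whether the spectrum or the loss recovers after round $T$ also remains open.

## A PROOFS

Put $n=d+r$, $\tau=U\eta$, $M=A^\top A$, $N=VV^\top$, and
$$X=[A,V^\top],\qquad B(G)=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix},\qquad Z=X^\top X=\operatorname{diag}(M,N)+B(W).$$
A gradient step with $G=\nabla_W\ell_k$ sends $X$ to $X(I-\eta B(G))$. The Jacobian of $\theta\mapsto u$ times its transpose is the positive semidefinite operator
$$\mathcal P(G,p)=(GM+NG,\;p).$$
It satisfies $\min\{1,\lambda_{\min}(M)\}I\preceq\mathcal P\preceq(1+\|X\|^2)I$. A superscript $+$ denotes the value after one round.

Along the centralized flow, $\dot X=-XB(\nabla_W\ell)$. Since $B(\cdot)$ is traceless, $\det Z$ is constant. Under Assumption 1, therefore, $Z^*\succ0$ and $\mathcal P(\theta^*)\succ0$. As $\nabla L(\theta^*)=0$, it follows that $\sum_kw_kg_k=\nabla\ell(u^*)=0$.

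### A.1 Proof of Proposition 1

The flow conserves $AA^\top-V^\top V=X\operatorname{diag}(I_d,-I_r)X^\top$. By the rank condition, this matrix has $d$ positive eigenvalues. It is dominated by $AA^\top$, so $\sigma_d(A)\ge c$ along the flow.

The initial sublevel set of $\ell$ is compact and convex, and $\ell$ is strongly convex on it. Hence
$$\|\nabla L\|^2\ge c\|\nabla\ell\|^2\ge c(\ell-\min\ell).$$
The loss converges to its minimum, and the time derivative of $\sqrt{\ell-\min\ell}$ is at most $-c\|\dot\theta\|$. The trajectory has finite length and converges. ∎

### A.2 Arrival at the minimum

**Lemma 8.** *There is $t_0=O(\eta^{-1}\log(1/\eta))$ such that $\|u_{t_0}-u^*\|\le C\eta$ and $\theta^{t_0}\to\theta^*$ as $\eta\to0$. For centralized descent, $\sup_{t\ge t_0}\|\theta^t-\theta^*\|\to0$.*

*Proof.* On compact sets, $\theta^+=\theta-\tau\nabla L+O(\eta^2)$. With $\varrho^2=\langle u-u^*,H(u-u^*)\rangle$, this gives
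$$u^+-u^*=(I-\tau\mathcal PH)(u-u^*)+O(\eta\varrho^2+\eta^2).$$
The operator $\mathcal PH$ is self-adjoint in the $H$-inner product. On any compact set where $\mathcal P\succ0$, its spectrum lies in a compact subset of $(0,\infty)$. On such a set, for small $\varrho$ and $\eta$,
$$\varrho^+\le(1-c\eta)\varrho+C\eta^2,\qquad\|\theta^+-\theta\|\le C\eta\varrho+C\eta^2.\tag{8}$$

Fix a ball around $\theta^*$ on which (8) holds, and set $t_0=\lceil2\log(1/\eta)/(c\eta)\rceil$. Given a small $\delta'>0$, the flow enters the $\delta'/2$-ball around $\theta^*$ in finite time. By the usual Grönwall estimate for Euler's method, FedAvg enters the $\delta'$-ball in $O(1/\eta)$ rounds.

Summing (8), its further movement up to round $t_0$ is at most $C\delta'+C\eta\log(1/\eta)$. It thus remains in the fixed ball, and $\varrho_{t_0}\le C\eta$. Since $\delta'$ is arbitrary, $\theta^{t_0}\to\theta^*$.

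For centralized descent, (8) holds without the additive $C\eta^2$ terms. All further movement is then at most $C\delta'$. ∎

### A.3 One round with large weights

Let $u_k^e$ denote the local iterates in a round started from $\theta$. Define
$$\bar g=\frac1U\sum_k\sum_{e<U}w_k\nabla\ell_k(u_k^e),\quad\mathcal E=\langle\bar g,\mathcal P\bar g\rangle,\quad\kappa=\eta(1+\|X\|^2),\quad D=\|u-u^*\|+\kappa.$$
Let $\bar G$ be the $W$-component of $\bar g$. Note that $\eta\le\kappa\le D$ and $\eta\|\mathcal P\|_{\rm op}\le\kappa$.

**Lemma 9.** *There is $\delta>0$ such that, uniformly over $\theta$ and $\eta$ with $D\le\delta$,*
$$X^+=X(I+\Delta),\qquad\Delta=E-\tau B(\bar G)+O(\eta^3),\qquad E=h\Omega+O(hD).\tag{9}$$
*Here $E$ is block diagonal and $\Delta-E$ is block off-diagonal. Moreover,*
$$\bar g=H(u-u^*)-\tfrac{U-1}2\,\eta\sum_kw_kH_k\mathcal Pg_k+O(D^2),\tag{10}$$
$$u^+=u-\tau\mathcal P\bar g+O(\eta^2),\tag{11}$$
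$$\|\bar g\|\le CD,\qquad D\le C(\|\bar g\|+\kappa),\qquad D^+\le CD,\tag{12}$$
$$\mathcal E^+\le\mathcal E-c\eta\|\mathcal P\bar g\|^2+C\eta^3+C\eta\|\bar g\|^3.\tag{13}$$

*Proof.* **Step 1: local iterates.** Put $\hat M=\eta M$ and $\hat N=\eta N$. One local step is exactly the simultaneous update
$$\begin{aligned}W&\leftarrow W-G\hat M-\hat NG+\eta^2GW^\top G,\\ \psi&\leftarrow\psi-\eta\nabla_\psi\ell_k,\\ \hat M&\leftarrow\hat M-\eta^2(W^\top G+G^\top W-G^\top\hat NG),\\ \hat N&\leftarrow\hat N-\eta^2(WG^\top+GW^\top-G\hat MG^\top).\end{aligned}$$
Thus $\bar g=F(u,\hat M,\hat N,\eta)$ for a fixed $C^2$ function $F$ with $F(u,0,0,0)=\nabla\ell(u)$.

Induction over the $U$ steps gives
$$\nabla\ell_k(u_k^e)=g_k+O(D),\qquad u_k^e=u-e\eta\mathcal Pg_k+O(D^2).$$
Taylor expansion at $u^*$ and $\sum_kw_kg_k=0$ prove (10). The first two bounds in (12) follow, after absorbing $D^2\le\delta D$.

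**Step 2: averaging.** Writing $G_k^e=\nabla_W\ell_k(u_k^e)$, we have
$$I+\Delta=\sum_kw_k(I-\eta B(G_k^0))\cdots(I-\eta B(G_k^{U-1})).$$
Even products of the matrices $B(\cdot)$ are block diagonal, and odd products are block off-diagonal. There are $\binom U2$ quadratic terms, and $\sum_kw_kB(G_k)^2=\Omega$. This proves (9).

Put $Z_{\rm d}=\operatorname{diag}(M,N)$. Expand $Z^+=(I+\Delta)^\top Z(I+\Delta)$, using $Z_{\rm d}=O(1/\eta)$, $W=O(1)$, and $E=O(\eta^2)$. Its off-diagonal and diagonal parts give
$$W^+=W-\tau(\bar GM+N\bar G)+O(\eta^2),\qquad Z_{\rm d}^+=Z_{\rm d}+E^\top Z_{\rm d}+Z_{\rm d}E+O(\eta\|\bar g\|+\eta^3).\tag{14}$$
This proves (11), whose $\psi$-component is exact. The last bound in (12) follows from (9) and (11).

**Step 3: energy.** Let $y=\mathcal P\bar g$. By (14), $\hat M$ and $\hat N$ change by $O(\eta^2)$ in one round. The mean value formula for $F$ and (11) give
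$$v:=\bar g^+-\bar g=-\tau(H+O(\delta))y+O(\eta^2).$$
Since $\|\mathcal P\|_{\rm op}\le\delta/\eta$,
$$\langle\bar g^+,\mathcal P\bar g^+\rangle=\mathcal E+2\langle y,v\rangle+\langle v,\mathcal Pv\rangle\le\mathcal E-(c-C\delta)\eta\|y\|^2+C\eta^2\|y\|+C\eta^3.$$
The same estimates give $\|\mathcal P\bar g^+\|\le C(\|y\|+\eta)$ and $\|\bar g^+\|\le C(\|\bar g\|+\eta^2)$.

For every $G$, we have $\langle GM,NG\rangle\ge0$. Hence $\|GM\|$ and $\|NG\|$ are both at most $\|GM+NG\|$. Equation (14) therefore yields
$$\begin{aligned}|\langle\bar g^+,(\mathcal P^+-\mathcal P)\bar g^+\rangle|&\le C\eta^2\|\bar g^+\|\,\|\mathcal P\bar g^+\|+C(\eta\|\bar g\|+\eta^3)\|\bar g^+\|^2\\&\le C\eta^2\|y\|+C\eta^3+C\eta\|\bar g\|^3.\end{aligned}$$
Add the two estimates, choose $\delta$ small, and apply Young's inequality to $\eta^2\|y\|$. This proves (13). ∎

### A.4 A barrier against rank deficiency

For $Z\succ0$ and $\Lambda\ge1$, define $\Psi_\Lambda(Z)=\log\det(I+\Lambda Z^{-1})$.

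**Lemma 10.** *If $D\le\delta$ and $Z\succ0$, then $Z^+\succ0$ and*
$$\Psi_\Lambda(Z^+)\le\Psi_\Lambda(Z)+\frac{C\eta}\Lambda\|\mathcal P\bar g\|+ChD,$$
*with $C$ independent of $\Lambda$.*

*Proof.* The matrix $I+\Delta$ is invertible for small $\delta$, so $Z^+\succ0$. Put $K=(I+\Delta)^{-\top}(I+\Delta)^{-1}$. By (9) and (12), $\|\Delta\|^2\le ChD$. Hence
$$K-I=2\tau B(\bar G)-2h\Omega+O(hD).$$
Let $R=\Lambda(Z+\Lambda I)^{-1}$, so that $0\preceq R\preceq I$. Concavity of $\log\det$ and $\operatorname{Tr}(R\Omega)\ge0$ give
$$\begin{aligned}\Psi_\Lambda(Z^+)-\Psi_\Lambda(Z)&=\log\det(Z+\Lambda K)-\log\det(Z+\Lambda I)\\&\le\operatorname{Tr}[R(K-I)]\le2\tau\operatorname{Tr}[RB(\bar G)]+ChD.\end{aligned}$$

Let $\Xi$ be the lower-left block of $I-R$. Then $\operatorname{Tr}[RB(\bar G)]=-2\langle\Xi,\bar G\rangle$. Choose orthonormal bases that diagonalize $M$ and $N$. Because $0\preceq I-R\preceq Z/\Lambda$,
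$$|\Xi_{ij}|\le\frac{\sqrt{N_{ii}M_{jj}}}\Lambda\le\frac{N_{ii}+M_{jj}}{2\Lambda}.$$
In these bases, $(N_{ii}+M_{jj})\bar G_{ij}$ is an entry of $\mathcal P\bar g$. Thus $|\langle\Xi,\bar G\rangle|\le\sqrt{rd}\,\|\mathcal P\bar g\|/(2\Lambda)$. ∎

### A.5 Proof of Theorem 2

Take $t_0$ from Lemma 8. For small $\eta$,
$$s_{t_0}\le1,\qquad cI\preceq Z_{t_0}\preceq CI,\qquad D_{t_0}\le C\eta,\qquad\mathcal E_{t_0}\le C\eta^2.$$
We first prove by induction that, for $t_0\le t\le T$,
$$D_t\le\delta,\qquad\|\bar g_t\|\le\eta^{2/3},\qquad\|X_t\|\le C_1e^{q_*s_t}.\tag{15}$$
We choose $C_1\ge1$ first, then $\varepsilon$, and then the upper bound on $\eta$. The constants in Steps 1–3 do not depend on $C_1$. The bounds hold at $t_0$ when $C_1$ is large. Suppose they hold at all $t_0\le i<t$. Sums over $i$ refer to this range.

**Step 1: summable errors.** By (12), $D_i\le C(\eta^{2/3}+C_1^2\varepsilon_i)$. Also $s_T\le C\log(1/\eta)$ and $\sum_ih\varepsilon_i\le C\varepsilon_t$. For small $\varepsilon$ and $\eta$, it follows that
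$$\sum_ihD_i\le1,\qquad D_t\le CD_{t-1}\le\delta.$$
The cubic term in (13) is at most $C\eta^3$. Summing (13) gives $\sum_i\|\mathcal P_i\bar g_i\|^2\le C(\eta+\eta^2t)$. By Cauchy–Schwarz,
$$\eta\sum_i\|\mathcal P_i\bar g_i\|\le C(1+s_t).$$

**Step 2: conditioning.** Sum Lemma 10 with the fixed value $\Lambda=1+s_t$. This gives $\Psi_\Lambda(Z_t)\le n\log\Lambda+C$, and hence $\lambda_{\min}(Z_t)\ge c(1+s_t)^{-n}$. The same argument applies at earlier rounds. Therefore
$$\mathcal P_i\succeq\underline\lambda I\quad(t_0\le i\le t),\qquad\underline\lambda=c(1+s_t)^{-n}\le1.$$
Now (13) implies $\mathcal E_{i+1}\le(1-c\eta\underline\lambda)\mathcal E_i+C\eta^3$, so $\mathcal E_t\le C\eta^2/\underline\lambda$. Since $\|\bar g_t\|^2\le\mathcal E_t/\underline\lambda$,
$$\|\bar g_t\|+\sqrt{\mathcal E_t}\le C\eta(1+s_t)^n.\tag{16}$$
The same bound holds at each earlier round. For small $\eta$, it gives the second inequality in (15).

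**Step 3: norm growth.** Observe that $\|XB(\bar G)\|^2=\langle\bar G,\bar GM+N\bar G\rangle\le\mathcal E$ and $\eta^3\|X\|\le Ch$. By (9) and (16),
$$X_{i+1}=X_iF_i+f_i,\qquad F_i=I+E_i=e^{h\Omega}+O(hD_i),\qquad\|f_i\|\le Ch(1+s_i)^n.\tag{17}$$
For $\widehat X_i=e^{-q_*s_i}X_i$, this yields
$$\|\widehat X_{i+1}\|\le(1+ChD_i)\|\widehat X_i\|+Ch(1+s_i)^ne^{-q_*s_i}.$$
Both error sequences have bounded sums. Thus $\|\widehat X_t\|\le C$, and taking $C_1$ larger than this constant closes the induction.

Equations (12), (15), and (16) now give
$$D_t\le C\varepsilon_t,\qquad\sum_ihD_i\le C\varepsilon_t\qquad(t_0\le t\le T).\tag{18}$$
Decreasing $\varepsilon$ only shortens the window and does not change these constants.

**Step 4: the multiplicative part.** Let $\Phi_t=F_{t_0}\cdots F_{t-1}$. It is block diagonal. Call its first block $\Phi_t^A$.

Fix $j\le d$. The symmetric matrix $K_j=e^{-h(q_1+\dots+q_j)}\wedge^je^{hQ}$ has operator norm one, as do all its powers. The identically normalized $j$th exterior power of the first block of $F_i$ is $K_j+O(hD_i)$. By (18), the product of these matrices differs from $K_j^{t-t_0}$ by at most $e^{C\varepsilon}-1\le\frac12$ in operator norm. Hence
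$$\prod_{l\le j}\sigma_l(\Phi_t^A)\asymp e^{(q_1+\dots+q_j)s_t},\qquad\text{so}\qquad\sigma_j(\Phi_t^A)\asymp e^{q_js_t}.\tag{19}$$
The same argument gives $\|\Phi_t\|_{\rm op}\asymp e^{q_*s_t}$. Since $\Omega\succeq0$, we also have $\|F_i^{-1}\|_{\rm op}\le1+ChD_i$, and therefore $\|\Phi_t^{-1}\|_{\rm op}\le C$.

**Step 5: no mode is cancelled.** Set $Y_t=X_t\Phi_t^{-1}$. By (17), $Y_{i+1}=Y_i+f_i\Phi_{i+1}^{-1}$. Thus $\|Y_t\|\le C(1+s_t)^{n+1}$.

Because $\Delta_i-E_i$ is traceless,
$$\log\det(I+\Delta_i)-\log\det F_i=O(\|\Delta_i\|^2+\|E_i\|^2)=O(hD_i).$$
Summing gives $\det(Y_t^\top Y_t)=\det Z_t/(\det\Phi_t)^2\asymp1$. Together with the bound on $\|Y_t\|$, this implies
$$c(1+s_t)^{-n^2}\le\sigma_n(Y_t)\le\sigma_1(Y_t)\le C(1+s_t)^{n+1}.\tag{20}$$
The matrix $Y_t^A$ formed by the first $d$ columns of $Y_t$ has singular values in the same range. Finally, $A_t=Y_t^A\Phi_t^A$, so (19) and (20) prove (2). ∎

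### A.6 Proof of Corollary 3

By (18), $\|\psi_t-\psi^*\|\le C\varepsilon$. For small $\varepsilon$, therefore, $cI\preceq\Sigma_a(\psi_t)\preceq CI$. It follows that $\lambda_j(A_t\Sigma_aA_t^\top)\asymp\sigma_j(A_t)^2$, which proves (3).

Let $p$ be the mass of $\rho_a$ outside its $d_1$ largest eigenvalues. Its entropy is at most $\log d_1+p\log(ed/p)$, and $p\to0$ at round $T$ by (3).

If $d_1=1$, the entropy is also at least $-\log\lambda_1(\rho_a)\ge p$. Moreover, $\lambda_2(\rho_a)\le p\le d\lambda_2(\rho_a)$, so $\log(1/p)\le C(2+s_t)$. These bounds give the first formula in (4). The second follows from (1).

For singular $\Sigma_a$, let $v_1$ be the top eigenvector of $Q$. Step 4 with $j=1$ gives
$$v_1^\top\Phi_t^A=e^{q_1(s_t-s_{t_0})}(v_1^\top+O(\varepsilon)).$$
If $\Sigma_a(\psi^*)v_1\ne0$, then $\|\Phi_t^A\Sigma_a(\psi_t)^{1/2}\|_{\rm op}\ge ce^{q_1s_t}$ for small $\varepsilon$. By (20), the largest covariance eigenvalue is at least $ce^{2q_1s_t}(1+s_t)^{-2n^2}$. All others are at most $C\sigma_2(A_t)^2$. The same entropy upper bound applies. ∎

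### A.7 Proof of Proposition 4

Use a local chart for $u$. The map $\theta\mapsto u$ is a submersion, so Lemma 8 and (8) apply, with $\mathcal P$ again its Jacobian times the transpose. Rescaling invariance extends smoothness to a neighborhood of the orbit of $\theta^*$.

Put $\chi_j=\log(\|A_j\|/\|A_j^*\|)$. After round $t_0$, as long as all $\chi_j$ stay in a fixed bounded interval, (8) keeps $u-u^*=O(\eta)$. Consequently $\nabla L=O(\eta)$ and
$$\nabla_{V_j}L_k=e^{\chi_j}\nabla_{V_j}L_k(\theta^*)+O(\eta),\qquad\nabla_{A_j}L_k=e^{-\chi_j}\nabla_{A_j}L_k(\theta^*)+O(\eta).$$

Consider the quadratic form $\iota_j(\theta)=\|A_j\|^2-\|V_j\|^2$. Rescaling invariance gives $\langle\nabla\iota_j,\nabla L_k\rangle=0$. A local step thus changes $\iota_j$ by exactly $\eta^2\iota_j(\nabla L_k)$. Averaging subtracts $\sum_kw_k\iota_j(\theta_k^U-\theta^+)$, where $\theta_k^U-\theta^+=-\tau\nabla L_k+O(\eta^2)$. Combining these contributions,
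$$\iota_j^+-\iota_j=2h(\alpha_je^{2\chi_j}-\beta_je^{-2\chi_j})+O(\eta h).$$
Also $\iota_j=\|A_j^*\|^2e^{2\chi_j}-\|V_j^*\|^2e^{-2\chi_j}+O(\eta)$, and the main term is an increasing diffeomorphism of $\chi_j$.

The recursion for $\iota_j$ is therefore an Euler scheme with local error $O(\eta h)$. On bounded intervals of $s$, $\chi_j$ converges uniformly to the solution of
$$\chi_j'=\frac{\alpha_je^{2\chi_j}-\beta_je^{-2\chi_j}}{\|A_j^*\|^2e^{2\chi_j}+\|V_j^*\|^2e^{-2\chi_j}},\qquad\chi_j(0)=0.$$
The right side is bounded. Choosing the interval for $\chi_j$ larger than the range of this solution justifies the boundedness used above.

The right side is also nondecreasing in $\chi_j$, and at zero it has the sign of $\alpha_j-\beta_j$. Its limits at $\pm\infty$ show that $\chi_j(s)/s\to r_j$. The limiting feature covariance is $\operatorname{diag}(e^{\chi_j})\,C_a^*\operatorname{diag}(e^{\chi_j})$, where $C_a^*$ is the covariance at $\theta^*$. Under the final hypothesis, its trace normalization tends to a rank-one projector. ∎

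### A.8 Proof of Theorem 5

Near $u^*$, we have $\ell(u)-\ell(u^*)\asymp\|u-u^*\|^2$. Thus (18) proves (5). For (6), we must remove the polynomial uncertainty from the fastest mode.

**Step 1: the fastest mode has constant amplitude.** Let $\Pi$ be the orthogonal projector onto the top eigenspace of $\Omega$. It is block diagonal. Equations (17) and (18) give
$$\widehat X_{t+1}=\widehat X_te^{h(\Omega-q_*I)}+O(h\varepsilon_t+he^{-q_*s_t/2}).$$
Choose $0<\gamma<q_*/2$ smaller than the gap below $q_*$ in the spectrum of $\Omega$, if there is one. Summing the recursion, for $t_0\le t'\le t\le T$,
$$\|\widehat X_t(I-\Pi)\|\le C(e^{-\gamma s_t}+\varepsilon_t),\qquad\|(\widehat X_t-\widehat X_{t'})\Pi\|\le C(e^{-\gamma s_{t'}}+\varepsilon_t).$$
By (20) and $\|\Phi_{t'}\|_{\rm op}\asymp e^{q_*s_{t'}}$, we have $\|\widehat X_{t'}\|\ge c(1+s_{t'})^{-n^2}$. Therefore
$$\|\widehat X_t\Pi\|\ge c(1+s_{t'})^{-n^2}-Ce^{-\gamma s_{t'}}-C\varepsilon.$$
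Take $t'=\lceil s'/h\rceil$ for a large constant $s'$, and then take $\varepsilon$ small. This gives $\|\widehat X_t\Pi\|\asymp1$ for $t'\le t\le T$.

**Step 2: transfer to the predictor.** Let $\widetilde M_t,\widetilde N_t$ be the diagonal blocks of $\Pi\widehat X_t^\top\widehat X_t\Pi$. They form a leading pair with total trace $\asymp1$, and
$$\eta(M_t,N_t)=\varepsilon_t\big[(\widetilde M_t,\widetilde N_t)+O(e^{-\gamma s_t}+\varepsilon_t)\big].$$
By (16), $\|\bar g_t\|+\eta\le C\varepsilon_te^{-\gamma s_t}$. Substitution into (10) yields
$$u_t-u^*=\tfrac{U-1}2\,\varepsilon_t\big[H^{-1}b(\widetilde M_t,\widetilde N_t)+O(e^{-\gamma s_t}+\varepsilon_t)\big].\tag{21}$$

Leading pairs of total trace one form a compact set. Assumption 3 therefore gives $\|b(\widetilde M_t,\widetilde N_t)\|\ge c$. For large $\bar s$ and small $\varepsilon$, the main term in (21) dominates, proving (6). Finally, $\varepsilon_T\ge\varepsilon e^{-2q_*h}\ge\varepsilon/2$. ∎

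### A.9 Proof of Proposition 6

**Bounded scale.** The reset (7) does not change $u$. For $\lambda=1$ and $u$ near $u^*$, it places $\theta$ in a fixed compact set on which $\mathcal P\succeq\min\{1,\sigma_d(A^\circ)^2\}I$. The first inequality in (8) applies. It makes a small $H$-ball around $u^*$ invariant and gives $\limsup_t\varrho_t\le C\eta$.

**Large scale.** Suppose $\|u_t-u^*\|\le c_0\varepsilon$ for all large $t$, where $c_0\le1$. Put $M^\circ=A^{\circ\top}A^\circ$. At those broadcasts, $D\le C\varepsilon$ and $N=O(\eta/\varepsilon)$. Hence
$$\mathcal P=\mathcal P^\circ+O(\eta/\varepsilon),\qquad\mathcal P^\circ(G,p)=\big((\varepsilon/\eta)GM^\circ,\;p\big).$$
For small $\eta$, $\mathcal P^\circ\succeq I$.

Lemma 9 requires no rank assumption. Since $u_t$ is bounded, telescoping (11) shows that the long-run averages of $\bar g_t$ have norm at most $C\eta/\varepsilon$. But (10) gives
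$$\bar g_t=-\tfrac{U-1}2\,\varepsilon\,b(M^\circ,0)+O(c_0\varepsilon+\varepsilon^2+\eta).$$
These statements contradict each other when $c_0$ and $\varepsilon$, and then $\eta$, are small enough. ∎

### A.10 Proof of Proposition 7

The pooled log-odds equal $2\xi$. The logistic loss is therefore minimized at the row vector $W^*$ with $W^*\mu=2$ and $W^*\nu=0$, and $W^*$ is a Bayes classifier. Proposition 1 gives Assumption 1. Each class has covariance $\mu\mu^\top+\nu\nu^\top\succ0$.

Let $\varsigma$ be the logistic function and let $\xi_0\sim\mathcal N(1,1)$. Define
$$a_0=\mathbb E\,\varsigma(-2\xi_0),\quad a_1=\mathbb E[\varsigma'(2\xi_0)\xi_0],\quad a_2=\mathbb E[\varsigma'(2\xi_0)\xi_0^2],\quad a_3=2\,\mathbb E\,\varsigma'(2\xi_0).$$
All four are positive. For $a_1$, this holds because $\varsigma'$ is even and the density of $\xi_0$ is larger at each positive point than at its negative. That density multiplied by $\varsigma(-2\,\cdot)$ is even, so $\mathbb E[\varsigma(-2\xi_0)\xi_0]=0$.

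Writing $\pi_k=2p_k-1$, we obtain
$$G_k=-\pi_ka_0\nu^\top,\qquad H=a_2\mu\mu^\top+a_3\nu\nu^\top,\qquad H_k=H+\pi_ka_1(\mu\nu^\top+\nu\mu^\top).$$
Put $v=\sum_kw_k\pi_k^2>0$. Then $Q=a_0^2v\,\nu\nu^\top$, so $q_1=q_*>q_2=0$. Corollary 3 and (18) give the assertions at round $\lfloor\vartheta T\rfloor$, since classification error is continuous in $W\ne0$.

For a leading pair of total trace $\beta$, we have $G_kM+NG_k=\beta G_k$. Viewing $b$ as a column vector,
$$b=-\beta a_0a_1v\big(\|\nu\|^2\mu+\langle\mu,\nu\rangle\nu\big),\qquad\nu^\top H^{-1}b=-\beta a_0a_1v\langle\mu,\nu\rangle/a_3.$$
The last quantity is nonzero for $\beta>0$, which also verifies Assumption 3. By (21), $W_T$ lies in the compact set
$$\{W:\ \|W-W^*\|\le C\varepsilon,\ |W\nu|\ge c\varepsilon\}.$$
This set does not depend on $\eta$. Every classifier in it disagrees with $\operatorname{sign}(\xi)$ with positive probability, and so has strictly larger error than the Bayes classifier. Continuity and compactness give a positive uniform gap. ∎
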